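# On Greedy Maximization of Entropy without Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharma, Deshpande and Kapoor (2015) proved that greedy selection nearly maximizes entropy for Gaussian RBF kernels when all pairs of data points in $\mathbb{R}^d$ are at distance at least $\delta$, with $\gamma\delta^2\ge 10d\log d$. We remove the separation assumption and nearly all dependence on the dimension. For arbitrary points and any bandwidth, if the best $k$ points have log-determinant $-\eta k$, then greedy selection loses $O(L^2\eta^{1/9})$ per point, where $L=1+\log\min\{d,1+\log k\}$. In fixed dimension the loss is $O(\eta^{1/4})$, and this exponent is optimal. The earlier guarantee holds as soon as *some* $k$ of the points satisfy $\gamma\delta^2\ge 10d$, and the linear dependence on $d$ is necessary.

## 1. Introduction

Suppose that $k$ thermometers are to be placed in a building, at sites chosen from a long list. If temperature is modelled as a Gaussian process, a standard criterion is to choose the sites of largest joint entropy (Shewry & Wynn, 1987; Krause et al., 2008). For sites $x_1,\dots,x_n\in\mathbb{R}^d$ and the Gaussian RBF kernel $X[i,j]=\exp(-\gamma\|x_i-x_j\|^2)$, this means maximizing
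$$f(S)=\log\det X[S,S]\quad\text{subject to } |S|=k .$$

In practice the sites are chosen greedily, and the result is often close to optimal. Sharma et al. (2015, Theorem 5) gave an explanation. If the minimum distance $\delta$ between the points satisfies $\gamma\delta^2\ge 10d\log d$, and $d\ge\log(1/\epsilon)$, then the greedy set $S$ and the optimal set $O$ satisfy
$$f(S)\ge(1-\epsilon)f(O)-\epsilon k. \tag{1}$$

This hypothesis fails on a fine grid of candidates, or when the list contains one near-duplicate. It also forces $X$ so close to the identity that every set of size $k$ satisfies (1), as we note in Subsection 4.1. We ask whether greedy selection remains nearly optimal when bad sets exist and must be avoided.

### 1.1. Our results

Our main result, Theorem 4, holds for all configurations of distinct points and all bandwidths. With $\eta=-f(O)/k$ and $L=1+\log\min\{d,1+\log k\}$, it states that
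$$\frac{f(O)-f(S)}{k}\le\min\left\{4e^{5d}\eta^{1/4},\ CL^2\eta^{1/9}\right\}$$
for an absolute constant $C$. Thus, if the data contain $k$ nearly independent points, greedy selection finds $k$ nearly independent points, whatever else the data contain. The factor $L$ grows at most like $\log\log k$ even when the dimension is unbounded. Adding candidates can only decrease $\eta$.

Corollary 5 gives (1) under the condition $\gamma\delta^2\ge\max\{10d,\,4d+2\log(2/\epsilon)\}$, imposed on just one set of $k$ points and with $\epsilon$ unrelated to $d$. The exponent $1/4$, the coefficient $2$ and the linear growth in $d$ are all best possible.

No such theorem holds for general kernels with unit diagonal. Consider the Gram matrix of $k/2$ mutually orthogonal copies of $e_1,\ e_2,\ (e_1+e_2)/\sqrt2$. It has $\eta=0$, but a greedy run that starts with the third vector of each copy loses $\frac12\log 2$ per point.

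### 1.2. Related work

Nemhauser et al. (1978) proved the $(1-1/e)$ guarantee for monotone submodular functions. Conforti & Cornuéjols (1984) refined it in terms of curvature, and Sharma et al. (2015) apply that refinement after rescaling $X$ by its smallest eigenvalue. The recent analysis of Ipsen & Saibaba (2026) gives, in our notation,
$$f(O)-f(S)\le \tfrac1e\big(f(O)-k\log\lambda_{\min}(X)\big),$$
together with a smoothed version for singular matrices. Bounds based on this rescaling deteriorate as two candidates approach each other. Chen & Kuhnle (2026) extend curvature to functions with negative values. They optimize over sets of size at most $k$, and for our function $f\le 0$ that optimum is the empty set.

A second line of work assumes nothing about conditioning. Çivril & Magdon-Ismail (2009) bound the greedy loss by $2\log k!$, and the improvement by Gollapudi et al. (2023) is still of order $k\log k$. For matrices of rank $k$, Di Summa et al. (2015) obtain $O(k\log\log k)$ by running greedy selection after a rounding step. Our auxiliary Proposition 3 is in the spirit of their analysis. Nikolov (2015) obtains loss $k+o(k)$ by rounding a convex relaxation. None of these losses per point tends to zero with $\eta$, and we know of no earlier greedy bound that does so without a separation or conditioning assumption.

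Johnson et al. (1990) related determinant-optimal designs to maximin distance designs in the limit of weak correlation. Our pigeonhole step comes from the analysis of farthest-point selection (Gonzalez, 1985; Ravi et al., 1994). The positivity step in Lemma 8 is similar in spirit to the inequality behind Blichfeldt's (1929) packing bound. Fourier representations of kernels and complex interpolation are classical tools.

### 1.3. Outline

Section 2 records what a small $\eta$ says about $O$, and Section 3 bounds the cost of the last greedy steps. Section 4 proves the main theorem from two ingredients.

- If a separated subset exists, the greedy algorithm keeps its own points separated.
- The kernel block between a nearly independent set and any distant set is small, apart from a part of low rank. We prove a decomposition at each larger bandwidth parameter and return to the given one by analytic continuation.

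Section 5 gives the lower bounds.

## 2. Entropy deficit and its properties

Throughout, the points are distinct and $d\ge2$. Points on a line may be regarded as lying in the plane. Logarithms are natural. In all proofs we rescale so that $\gamma=1$, and we identify points with their indices.

We write $X_P=X[P,P]$, and $\circ$ denotes the entrywise product. The Schatten norm $\|A\|_s$ is the $\ell_s$ norm of the singular values, so $s=1,2,\infty$ give the trace, Frobenius and operator norms.

The matrix $X$ is the Gram matrix of linearly independent unit vectors $\phi_x$. For $x\notin P$,
$$f(P\cup\{x\})-f(P)=\log\operatorname{dist}\big(\phi_x,\operatorname{span}\{\phi_p:p\in P\}\big)^2\le0. \tag{2}$$
In particular $f$ is non-increasing, with $f(\emptyset)=0$.

**Definition 1.** Let $O$ maximize $f$ among sets of size $k$. The *deficit* of the instance is $\eta=-f(O)/k\ge 0$.

Let $\psi(\lambda)=\lambda-1-\log\lambda\ge0$. Since $X_P$ has unit diagonal,
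$$-f(P)=\sum_i\psi(\lambda_i(X_P)). \tag{3}$$

**Proposition 1.** For every $Q\subseteq O$ we have $\|X_Q-I\|_1\le2\sqrt\eta\,k$. Any $m$ eigenvalues of $X_Q$ sum to at most $2m+2\eta k$.

*Proof.* The inequality $\log\lambda\le2(\sqrt\lambda-1)$ gives $\psi(\lambda)\ge(\sqrt\lambda-1)^2$. Hence the eigenvalues of $X_Q$ satisfy $\sum(\sqrt{\lambda_i}-1)^2\le-f(Q)\le\eta k$. Also $\sum(\sqrt{\lambda_i}+1)^2\le4k$, so Cauchy–Schwarz gives the first claim. The second follows from $\lambda\le2+2(\sqrt\lambda-1)^2$. □

Although $O$ need not be separated, it has large separated subsets.

**Proposition 2.** Let $1\le i\le j\le k$.

(a) There is $O'\subseteq O$ of size $k-i+1$ with $X[q,q']^2\le\eta k/i$ for all distinct $q,q'\in O'$.

(b) For any set $P$ of $k-j$ points, there is $Q\subseteq O$ with $|Q|\ge j-i+1$ and $X[p,q]^8\le\eta k/i$ for all $p\in P$, $q\in Q$.

*Proof.* Add the points of $O$ in any order, and let $\ell_q\ge0$ be the decrease in $f$ when $q$ is added. Then $\sum\ell_q=\eta k$. By (2), $\ell_q\ge-\log(1-X[q,q']^2)\ge X[q,q']^2$ for every earlier $q'$. Deleting the $i-1$ points with largest $\ell_q$ proves (a).

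For (b), the inequality $\|q-q'\|^2\le2\|q-p\|^2+2\|q'-p\|^2$ gives $X[q,q']^2\ge X[p,q]^4X[p,q']^4$. So each $p$ has $X[p,q]^8>\eta k/i$ for at most one $q\in O'$. Delete these points from $O'$. □

## 3. Greedy algorithm and its last steps

**Algorithm 1** Greedy$(f,k)$

> $S_0\leftarrow\emptyset$
>
> **for** $t=1,\dots,k$: choose $x\notin S_{t-1}$ maximizing $f(S_{t-1}\cup\{x\})$, and set $S_t\leftarrow S_{t-1}\cup\{x\}$
>
> **return** $S=S_k$

Ties are broken arbitrarily. Let
$$r_t=\max_x\operatorname{dist}\big(\phi_x,\operatorname{span}\{\phi_p:p\in S_{t-1}\}\big)^2 .$$
We call $-\log r_t$ the *cost* of step $t$. By (2), the costs sum to $-f(S)$. Whenever a step $t$ is under discussion, $j=k-t+1$ denotes the number of steps left, including that one.

**Proposition 3.**

(a) For $0<\xi\le1$, the steps with $j\le\xi k$ cost at most $k\big(\xi\log(15/\xi)+2\eta\big)$ in total.

(b) $f(O)-f(S)\le k\big(3+\log(1+\eta)\big)$.

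*Proof.* Let $\lambda_1\le\dots\le\lambda_k$ be the eigenvalues of $X_O$, and let $\Lambda_j=\lambda_1+\dots+\lambda_j$. Project the vectors $\phi_q$, $q\in O$, onto any subspace of dimension $t-1$. The squared lengths of the projections sum to at most the sum of the $t-1$ largest eigenvalues, which is $k-\Lambda_j$. Therefore $r_t\ge\Lambda_j/k$.

(a) We have $\Lambda_j\ge\frac j2\lambda_{\lceil j/2\rceil}$ and $-\log\lambda\le1+\psi(\lambda)$. So step $t$ costs at most $\log(2k/j)+1+\psi(\lambda_{\lceil j/2\rceil})$. Let $m=\lfloor\xi k\rfloor$, which we may assume is positive. Summing over $j\le m$, with $m!\ge(m/e)^m$ and (3), gives at most $m\log(2e^2k/m)+2\eta k$. Finally $2e^2<15$, and $\xi\log(15/\xi)$ increases on $(0,1]$.

(b) Put $h_j=\lambda_j/\Lambda_j\le1$ and $D=\frac1k\sum_j\log(k/\Lambda_j)$, so that $-f(S)\le kD$. Since $\log(\Lambda_j/\Lambda_{j-1})\ge h_j$ for $j\ge2$, we get $kD\ge\sum_j(j-1)h_j$. Hence $\frac1k\sum_j jh_j\le1+D$. By concavity of the logarithm, $y=D-\eta$ satisfies
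$$y=\frac1k\sum_j\log(kh_j)\le1+\frac1k\sum_j\log(jh_j)\le1+\log(1+\eta+y).$$
If $y>3$, then $y\le e^{y-1}/2$, and so $e^{y-1}\le2(1+\eta)$. In all cases $y\le3+\log(1+\eta)$. □

## 4. Greedy maximization of entropy without separation

We now prove the main theorem. It uses Lemmas 6 and 7, which are proved in the two subsections below.

**Theorem 4.** There is an absolute constant $C$ with the following property. Let $X$ be the Gaussian RBF kernel matrix of any $n$ distinct points in $\mathbb{R}^d$, $d\ge 2$, with any $\gamma>0$. Let $1\le k\le n$, $\eta=-f(O)/k$ and $L=1+\log\min\{d,1+\log k\}$. Then Greedy$(f,k)$ outputs a set $S$ with
$$f(S)\ge f(O)-k\cdot\min\left\{4e^{5d}\eta^{1/4},\ CL^2\eta^{1/9}\right\}.$$

*Proof.* The case $k=1$ is trivial, so assume $k\ge2$, in which case $\eta>0$. Since $f(O)\le0$, the loss $f(O)-f(S)$ is at most the total cost.

**The first bound.** Let $\xi=e^{20d}\eta$. If $\xi>1$, Proposition 3(b) suffices, because $3+\log(1+\eta)\le3+4\eta^{1/4}\le4e^{5d}\eta^{1/4}$.

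Let $\xi\le1$, and consider a step with $j>\xi k$. Proposition 2(a) with $i=j$ gives $t$ points at mutual distance at least $\delta$, where $e^{-2\delta^2}=\eta k/j\le e^{-20d}$. By Lemma 6, the step costs at most $1.01e^{2d}(\eta k/j)^{1/4}$. These steps together cost at most $1.35e^{2d}\eta^{1/4}k$. By Proposition 3(a), the other steps cost at most $k(\xi^{1/4}\log15+2\eta)$. The sum is less than $4e^{5d}\eta^{1/4}k$.

**The second bound.** Let $a=1/50$, and define $\lambda_*\in(0,1)$ by $\psi(\lambda_*)=8/a$. Put
$$b=C_1L^2\eta^{0.115},\qquad \xi=b^{1/(1+a)},$$
where the absolute constant $C_1\ge4$ is chosen below.

Suppose first that $b\ge1$. Proposition 3(b) bounds the loss per point by $4\le4C_1L^2\eta^{1/9}$ if $\eta\le1$, and by $13\eta^{1/9}$ if $\eta>1$. We may therefore assume $b<1$. Then $\eta<1/4$ and $\sqrt\eta\le b\le\xi<1$.

Write $D_t=-f(S_t)$. We claim that every step with $j\ge\xi k$ satisfies
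$$1-r_t\le\frac a{2j}\,(D_{t-1}+bk). \tag{4}$$
This is clear for $t=1$. For $t\ge2$, apply Proposition 2(b) with $P=S_{t-1}$ and $i=\lceil j/2\rceil$. It gives $Q\subseteq O$ with $|Q|\ge j/2$ such that all entries of $X[P,Q]$ are at most $\mu=(2\sqrt\eta)^{1/8}$. By Proposition 1, Lemma 7 applies with $\theta^2=2\sqrt\eta$. Thus
$$X[P,Q]=A+B,\qquad\operatorname{rank}A\le\beta k,\qquad\|B\|_2^2\le\beta k,$$
where $\beta=C_2L^2\eta^{0.115}\ge\eta$, and $C_2\ge1$ is absolute and independent of $C_1$.

Let $T=X_P^{-1/2}X[P,Q]$. Its columns are the projections of the vectors $\phi_q$ onto $\operatorname{span}\{\phi_p:p\in P\}$, written in an orthonormal basis. Consequently
$$\|T\|_2^2\ge\tfrac j2(1-r_t)\qquad\text{and}\qquad T^{\mathsf T}T\preceq X_Q .$$

Let $\Pi$ be the spectral projector of $X_P$ for the eigenvalues below $\lambda_*$. By (3), its rank is at most $aD_{t-1}/8$. Write
$$T=\big(X_P^{-1/2}A+\Pi X_P^{-1/2}B\big)+(I-\Pi)X_P^{-1/2}B .$$
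The first term has rank $m\le\beta k+aD_{t-1}/8$. The second has squared Frobenius norm at most $\beta k/\lambda_*$. By the Eckart–Young theorem, the squared singular values of $T$ after the largest $m$ sum to at most $\beta k/\lambda_*$. By $T^{\mathsf T}T\preceq X_Q$ and Proposition 1, the largest $m$ sum to at most $2m+2\eta k$. Hence
$$\tfrac j2(1-r_t)\le\tfrac a4D_{t-1}+(4+1/\lambda_*)\beta k .$$
Choosing $C_1=4C_2(4+1/\lambda_*)/a$ proves (4).

Next we show by induction that $D_{t-1}+bk\le bk(k/j)^a$ as long as $j\ge\xi k$. Equality holds at $t=1$. If the inequality holds at step $t$, then (4) gives $1-r_t\le\frac a2b(k/j)^{1+a}\le\frac a2$. Hence $-\log r_t\le2(1-r_t)$, and (4) yields
$$D_t+bk\le(1+a/j)(D_{t-1}+bk).$$
Since $1+a/j\le(j/(j-1))^a$ for $j\ge2$, the induction continues.

It follows that the steps with $j\ge\xi k$ cost at most $2bk\xi^{-a}=2\xi k$ in total. Adding Proposition 3(a),
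$$-f(S)/k\le2\xi+\xi\log(15/\xi)+2\eta=O(\xi^{0.99})=O(L^2\eta^{1/9}),$$
because $0.115\cdot0.99/1.02>1/9$. □

The second bound applies at separations far smaller than $d$. For example, suppose the data include the vertices of a regular simplex with $k$ vertices and side $\delta$, so that $d\ge k-1$. Then $\eta\le-\log(1-e^{-\gamma\delta^2})$. The loss per point is therefore at most $\epsilon$ once $\gamma\delta^2\ge9\log(L^2/\epsilon)+O(1)$, wherever the other points lie.

For arbitrary separated subsets we obtain explicit constants.

**Corollary 5.** Let $0<\epsilon<1$. Suppose that some $k$ of the points have mutual distances at least $\delta$, where
$$\gamma\delta^2\ge\max\{10d,\ 4d+2\log(2/\epsilon)\}.$$
Then $f(S)\ge-\epsilon k$. In particular, (1) holds.

*Proof.* By Lemma 6, each step costs at most $1.01\,\epsilon/2$. Inequality (1) follows because $f(O)\le0$. □

When $d\ge\log(1/\epsilon)$, as assumed by Sharma et al. (2015), the condition reduces to $\gamma\delta^2\ge10d$.

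### 4.1. Greedy steps in the presence of a separated subset

**Lemma 6.** Suppose that some $t$ of the points have mutual distances at least $\delta$, with $\gamma\delta^2\ge10d$. Let $\nu=\exp(2d-\gamma\delta^2/2)$. Then $r_i\ge1-\nu$ for all $i\le t$, and each of these steps costs at most $1.01\nu$.

*Proof.* We start with a standard packing estimate. Let $P$ have mutual distances at least $\rho$, and let $y$ be at distance at least $R$ from $P$. If $\alpha>0$ and $\kappa=d/(\alpha R(\rho+2R))<1$, then
$$\sum_{p\in P}e^{-\alpha\|p-y\|^2}\le\frac{(1+2R/\rho)^d\,e^{-\alpha R^2}}{1-\kappa}. \tag{5}$$
Indeed, comparing volumes shows that at most $(1+2\sqrt{R^2+v}/\rho)^d$ points of $P$ lie within squared distance $R^2+v$ of $y$. This quantity is log-concave in $v\ge 0$, so it is at most $(1+2R/\rho)^de^{\alpha\kappa v}$. Integrating against $\alpha e^{-\alpha(R^2+v)}\,dv$ gives (5).

Now put $R=\delta/2$ and $\rho^2=R^2-d\ge3d/2$, so that $\nu=e^{-2\rho^2}$. We use induction on $i$, starting from $r_1=1$. Let $P=S_{i-1}$. If $p\in P$ was chosen at step $l$, after $p'$, then $1-\nu\le r_l\le1-X[p,p']^2$. So the points of $P$ have mutual distances at least $\rho$.

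Apply (5) with $\alpha=1$ and $\rho$ in place of $R$. It bounds each off-diagonal row sum of $X_P$ by $\frac97(3e^{-3/2})^d<0.6$. Gershgorin's theorem gives $\lambda_{\min}(X_P)\ge0.4$.

An open ball of radius $R$ contains at most one of the $t$ separated points. Since $|P|<t$, one of them, $y$, is at distance at least $R$ from $P$. Apply (5) with $\alpha=2$, noting that $R^2/\rho^2\le5/3$ and $\kappa\le1/10$. For $d\ge2$ we get
$$1-r_i\le X[y,P]\,X_P^{-1}X[P,y]\le\tfrac{25}9\,3.6^d\,e^{-2R^2}\le e^{2d-2R^2}=\nu .$$
The bound on the cost follows from $\nu\le e^{-6}$. □

Under the hypothesis of Sharma et al. (2015), with $d\ge2$ and $\epsilon<1$, estimate (5) bounds the off-diagonal row sums of the whole matrix $X$ by $2(3/1024)^d\le\epsilon/2$. Every set of size $k$ then satisfies (1). For $d=1$ their separation condition is vacuous, and (1) fails for two sufficiently close points.

### 4.2. Off-diagonal blocks of Gaussian RBF kernels

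The packing estimate loses a factor exponential in $d$, because a point can have exponentially many neighbours. The next lemma replaces it with a spectral hypothesis on $Q$. The points of $P$ may be arbitrarily close to one another.

**Lemma 7.** Let $P$ and $Q$ have at most $k$ points each. Suppose that $\|X_Q-I\|_1\le\theta^2k$ with $0<\theta\le1$, and that all entries of $X[P,Q]$ are at most $\mu$. Then $X[P,Q]=A+B$, where
$$\operatorname{rank}A+\|B\|_2^2=O\big(\mu^2+L^2\theta^{0.46}\big)\,k$$
and the implied constant is absolute.

The proof treats the bandwidth as a complex variable. For $z\in\mathbb{C}$, let $K(z)$ be the $P\times Q$ matrix with entries $e^{-z\|p-q\|^2}$, so that $K(1)=X[P,Q]$. Let $U^P_w=\operatorname{diag}(e^{\mathrm i\langle w,p\rangle})_{p\in P}$, a unitary matrix. For real $z\ge0$,
$$Y\circ K(z)=\mathbb{E}_{w\sim\mathcal N(0,2zI)}\big[U^P_w\,Y\,U^Q_{-w}\big]. \tag{6}$$
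Hence $Y\mapsto Y\circ K(z)$ does not increase the trace norm when $z\ge0$. It does not increase the Frobenius norm when $\operatorname{Re}z\ge0$, since the entries of $K(z)$ then have modulus at most $1$.

We need two preparatory lemmas, both under the hypotheses of Lemma 7.

**Lemma 8.** For each $0<\tau\le1$ there are real matrices $Y_\tau,Z_\tau$ with
$$K(1+\tau)=Y_\tau\circ K(2\tau)+Z_\tau,\qquad\|Y_\tau\|_2\le\sqrt k,\qquad\|Z_\tau\|_1\le\theta k .$$

*Proof.* Let $W$ be any real $P\times Q$ matrix, and define a $Q\times Q$ matrix by
$$M[q,q']=\sum_{p\in P}W[p,q]\,W[p,q']\,e^{-\tau\|q+q'-2p\|^2}.$$
Then $\operatorname{tr}M=\|W\circ K(2\tau)\|_2^2$. Moreover
$$M=\mathbb{E}_{w\sim\mathcal N(0,2\tau I)}\big[U^Q_w\,W^{\mathsf T}\,U^P_{-2w}\,W\,U^Q_w\big],$$
so $\|M\|_\infty\le\|W\|_\infty^2$. Writing $X_Q=I+(X_Q-I)$, we obtain
$$\operatorname{tr}(MX_Q)\le\|W\circ K(2\tau)\|_2^2+\theta^2k\|W\|_\infty^2. \tag{7}$$

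For a lower bound, fix $p$ and put $u=q-p$ and $v=q'-p$. Then
$$X[q,q']\,e^{-\tau\|u+v\|^2}=e^{-(1+\tau)\|u\|^2}\,e^{-(1+\tau)\|v\|^2}\,e^{2(1-\tau)\langle u,v\rangle}.$$
The kernel $e^{2(1-\tau)\langle u,v\rangle}-1$ is positive semidefinite, by its power series. Replacing the last factor by $1$ can therefore only decrease the quadratic form. Summing over $p$ and using Cauchy–Schwarz,
$$\operatorname{tr}(MX_Q)\ge\sum_p\Big(\sum_qW[p,q]\,e^{-(1+\tau)\|p-q\|^2}\Big)^2\ge\frac1k\langle W,K(1+\tau)\rangle^2 .$$
Together with (7), this shows that for every $W$,
$$\langle W,K(1+\tau)\rangle\le\sqrt k\,\|W\circ K(2\tau)\|_2+\theta k\,\|W\|_\infty .$$
The right side is the support function of the compact convex set
$$\{Y\circ K(2\tau)+Z:\ \|Y\|_2\le\sqrt k,\ \|Z\|_1\le\theta k\}.$$
By the separating hyperplane theorem, $K(1+\tau)$ lies in this set. □

**Lemma 9.** Let $N=\min\{d,1+\log k\}$. Then $\|K(1+\tau)-K(1)\|_1\le2N\tau k$ for all $\tau\ge0$.

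*Proof.* Take $Y$ to be the all-ones matrix in (6). This writes $K(z)$, for real $z\ge0$, as a Gaussian average of matrices of trace norm at most $k$. The relative entropy of $\mathcal N(0,2(1+\tau)I)$ with respect to $\mathcal N(0,2I)$ is $\frac d2(\tau-\log(1+\tau))\le d\tau^2/4$. Pinsker's inequality gives $\|K(1+\tau)-K(1)\|_1\le k\tau\sqrt{d/2}$, which settles the case $N=d$.

For the other case, put $\ell=1+\log k$. Fix a real $W$ with $\|W\|_\infty\le1$, and consider the entire function $g(z)=\operatorname{tr}(W^{\mathsf T}K(z))/k$. We have $|g|\le1$ on $[0,\infty)$, and $|g|\le\|W\|_2\|K(z)\|_2/k\le\sqrt k$ for $\operatorname{Re}z\ge0$. Hadamard's three-lines theorem, applied to $g(e^{\pm\mathrm i\pi\zeta/2})$, gives $|g(z)|\le k^{|\arg z|/\pi}$ in that half-plane.

On the disc of radius $1/\ell$ about a real $z_0\ge1$ we have $|\arg z|\le\pi/(2\ell)$, so $|g|\le\sqrt e<2$. Cauchy's estimate gives $|g'(z_0)|\le2\ell$. Integrate from $1$ to $1+\tau$ and take the supremum over $W$. □

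We also use the three-lines theorem for Schatten norms (Gohberg & Krein, 1969, Chapter III, §13), in the following form. Let $\Phi$ be an entire matrix-valued function that is bounded on the strip $0\le\operatorname{Re}\zeta\le1$. Suppose $\|\Phi\|_2\le M_0$ on $\operatorname{Re}\zeta=0$ and $\|\Phi\|_1\le M_1$ on $\operatorname{Re}\zeta=1$. Then
$$\|\Phi(\omega)\|_{2/(1+\omega)}\le M_0^{1-\omega}M_1^{\omega}\qquad(0<\omega<1). \tag{8}$$

*Proof of Lemma 7.* With $Y_\tau$ from Lemma 8, define the entire function $G_\tau(z)=Y_\tau\circ K(z+\tau)$. It satisfies $\|G_\tau(z)\|_2\le\sqrt k$ for $\operatorname{Re}z\ge-\tau$. For real $z\ge\tau$,
$$\|K(1+z)-G_\tau(z)\|_1=\|Z_\tau\circ K(z-\tau)\|_1\le\theta k. \tag{9}$$

We compare these approximations at consecutive scales. Let $\tau_l=(5/6)^l$ and $H_l=G_{\tau_{l+1}}-G_{\tau_l}$. Then
$$\|H_l(z)\|_2\le2\sqrt k\quad(\operatorname{Re}z\ge-\tau_{l+1}),\qquad\|H_l(z)\|_1\le2\theta k\quad(z\in[\tau_l,\infty)).$$

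Fix a real $z_0\ge0$ and put $c=(z_0+\tau_{l+1})/\sin(3\pi/20)$. Since $\sin(3\pi/20)<5/11$, we have $c\ge\frac{11}5\tau_{l+1}=\tau_l+\tau_{l+1}$. The function $\sin(\pi\zeta/2)$ has nonnegative real part on the strip $0\le\operatorname{Re}\zeta\le1$. On the line $\operatorname{Re}\zeta=1$ it is real and at least $1$. Therefore
$$\Phi(\zeta)=H_l\big(c\sin(\pi\zeta/2)-\tau_{l+1}\big)$$
satisfies the hypotheses of (8) with $M_0=2\sqrt k$ and $M_1=2\theta k$. Taking $\omega=3/10$ and $s=20/13$ gives
$$\|H_l(z_0)\|_s\le2k^{1/s}\theta^{3/10}. \tag{10}$$

Let $J\ge0$ be the least integer with $\tau_J\le\theta/N$. Then $J\le6L(1+\log(1/\theta))$. Take $z_0=\tau_J$ and write
$$K(1)=G_1(z_0)+H+Z,\qquad H=\sum_{l=0}^{J-1}H_l(z_0),\qquad Z=K(1)-G_{\tau_J}(\tau_J).$$
We bound the three terms.

- The entries of $K(1+z_0)$ are at most $\mu$, so $\|G_1(z_0)\|_2^2\le\mu^2k$.
- By (10), $\|H\|_s^s\le(2J)^s\theta^{6/13}k=O(L^2\theta^{0.46})k$, because $s<2$ and $6/13>0.46$.
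- By Lemma 9 and (9), $\|Z\|_1\le3\theta k$.

Split the singular value decomposition of $H$ into the singular values above $1$ and the rest. The rank of the first part and the squared Frobenius norm of the second are each at most $\|H\|_s^s$. Split $Z$ in the same way, with $\|Z\|_1$ as the bound. Let $A$ be the sum of the two first parts, and let $B=K(1)-A$. □

## 5. Tightness of the bounds

We take $\gamma=1$. The first example shows that the exponent $1/4$ in Theorem 4 cannot be increased, and that the coefficient $2$ in Corollary 5 cannot be decreased.

**Proposition 10.** For every $\delta\ge2$ there are six points in the plane, four of them at mutual distance at least $\delta$, with the following property. For $k=4$ we have $\eta\le e^{-2\delta^2}$, and every greedy run satisfies
$$\frac{f(O)-f(S)}k\ge\frac{e^{-\delta^2/2}}{40}\ge\frac{\eta^{1/4}}{40}.$$

*Proof.* Take four corners $(\pm M,\pm\delta/2)$ and two middle points $(\pm(M+1),0)$. They form a left and a right triple. As $M\to\infty$, the value of $f$ on the corners tends to $2\log(1-e^{-2\delta^2})$. Hence $\eta\le e^{-2\delta^2}$ for large $M$.

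The second greedy point is farthest from the first, so for large $M$ it is a middle point. The set $S$ then contains either another point of the same triple or the whole other triple. In both cases it contains two points at squared distance $\delta^2/4+1$. By (2), $-f(S)\ge e^{-\delta^2/2-2}$. Thus
$$f(O)-f(S)\ge e^{-\delta^2/2-2}-4e^{-2\delta^2}\ge e^{-\delta^2/2}/10.\qquad\square$$

The second example shows that a separation condition implying (1) must grow linearly in $d$, even if it is imposed on all the points.

**Proposition 11.** If $0<\delta^2\le10^{-6}d$, there are $n$ points in $\mathbb{R}^d$ with mutual distances at least $\delta$ such that (1) fails for $k=n$ and every $\epsilon>0$.

*Proof.* Take a maximal $\delta$-separated subset of the ball of radius $40\delta$ about the origin. Comparing volumes gives $n\ge40^d$. Split the series
$$X[x,y]=e^{-\|x\|^2-\|y\|^2}\sum_{m\ge0}\frac{(2\langle x,y\rangle)^m}{m!}$$
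into the terms with $m\le d$ and those with $m>d$. Both parts are positive semidefinite.

The first part has rank at most $\binom{2d}d\le4^d\le n/100$. Each diagonal entry of the second is the probability that a Poisson variable of mean $2\|x\|^2\le3200\delta^2$ exceeds $d$. By Markov's inequality this is at most $1/100$. The second part therefore has at most $n/5$ eigenvalues above $1/20$.

By Weyl's inequality, at least $0.79n$ eigenvalues of $X$ are at most $1/20$. Since $\psi(1/20)>2$, identity (3) gives $\eta>1$. But (1), together with $f(S)\le f(O)$, implies $\eta\le1$. □

## 6. Conclusion and Future Work

For Gaussian RBF kernels, one nearly independent set of $k$ points is enough to make greedy selection nearly optimal. The other candidates may be arbitrarily dense, and the dimension enters only through a factor of order at most $(\log\log k)^2$.

We do not know whether the factor $L^2$ can be removed, or whether the exponent $1/4$ holds with a subexponential dependence on $d$. The constant $C$ produced by our proof is very large, and we have not tried to optimize it. For deficits of order one, our bounds give only a constant loss per point. A corresponding result for mutual information also remains open.
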